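# SHARP THRESHOLDS FOR RECOVERING A FIXED SPARSE SIGNAL WITH ONE REPEATED GAUSSIAN BLOCK

Claude

*Autonomous unpublished manuscript*

***Abstract*—A block diagonal matrix that repeats one $M\times N$ Gaussian block $J$ times can preserve the norm of a diverse signal as well as a dense matrix does. We ask when it also matches a dense matrix in $\ell_1$ recovery, including the leading constant. Let $n=NJ\to\infty$. Fix any signal that is $s$-sparse in an orthonormal basis whose elements, viewed as $J\times N$ matrices, have stable rank at least $\Lambda$. We prove that recovery succeeds with high probability when $M\Lambda\ge(1+\epsilon)s\max\{2\log(n/s),4\log s\}$, even if $M=1$. If $\Lambda=J$ and $s\le n^\beta$ with $\beta<1/3$, recovery fails when $MJ\le(2-\epsilon)s\log(n/s)$. In that range, every such basis and every signal therefore has the Donoho–Tanner threshold. The exponent $1/3$ cannot be raised: for each $\beta\in(1/3,1/2]$ we give examples with $\Lambda=J$ and $s=n^{\beta+o(1)}$ in which $(4-\epsilon-o(1))s\log s$ measurements fail. The first two results also hold for other jointly Gaussian matrices with the same second-moment properties, including Gaussian partial circulant matrices.**

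***Index Terms*—Compressive Sensing, block diagonal matrices, phase transition, signal diversity, Gaussian chaos.**

## I. Introduction

In Compressive Sensing, a signal $x=U\alpha\in\mathbb R^n$ with $s$ nonzero coefficients in an orthonormal basis $U$ is observed through $m$ measurements $\Phi x$. With $\Psi=\Phi U$, the coefficients are estimated by basis pursuit:

$$\min_z\|z\|_1\quad\text{subject to}\quad\Psi z=\Psi\alpha. \tag{1}$$

We say that (1) *succeeds* if $\alpha$ is its unique solution. For dense Gaussian matrices, the cost of success is known precisely.

**Lemma I.1.** [2]–[4] *Let $\Phi$ have i.i.d. Gaussian entries, and let $s\to\infty$ with $s/n\to0$. For a fixed signal, the probability that (1) succeeds tends to one if $m\ge(2+\epsilon)s\log(n/s)$, and to zero if $m\le(2-\epsilon)s\log(n/s)$.*

Streaming and distributed systems often cannot apply a dense matrix. Instead they cut the signal into components $x_1,\dots,x_J\in\mathbb R^N$ and reuse one $M\times N$ block:

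$$\Phi=\operatorname{diag}(\widetilde\Phi,\dots,\widetilde\Phi),\qquad m=MJ,\quad n=NJ. \tag{2}$$

Throughout, $\widetilde\Phi$ has i.i.d. $\mathcal N(0,1/M)$ entries. Rozell, Yap, Park and Wakin [1] showed that the concentration of $\|\Phi x\|_2$ is governed by the eigenvalues $\lambda$ of $X^TX$, where $X$ has rows $x_j^T$. Their two exponents involve the diversity ratios $\|\lambda\|_1^2/\|\lambda\|_2^2$ and $\|\lambda\|_1/\|\lambda\|_\infty$. Both equal $J$ when the components are orthogonal with equal norms, and then concentration occurs at the dense rate. This raises the question of whether diversity also gives the dense rate for recovery.

Reshape the basis vectors into $J\times N$ matrices $U_j$, and define the diversity of the basis as

$$\Lambda=\min_j\ \|U_j\|_F^2/\|U_j\|^2\ \in[1,J], \tag{3}$$

where $\|\cdot\|$ is the operator norm. Eftekhari et al. [5] used the chaos bound of [6] to prove the restricted isometry property when $M\Lambda\ge Cs\log^2s\log^2n$. That guarantee covers all sparse signals at once, but it does not locate a threshold.

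Several other lines of work come close to the question.

- The fixed-signal theory of Candès and Plan [7] gives the order $s\log n$ for independent rows. In (2), all $J$ measurements may come from a single random vector.
- Results of order $s\log n$ are known for random convolutions [8], [9], and for Gabor systems with random coefficient signs [10]. They do not identify the sharp constant.
- Gaussian min-max theorems for matrix variables [11], [12] treat a fixed number of components.
- Universality of the Gaussian threshold has been observed for structured matrices [13]. It has been proved for several other classes, including matrices with independent entries and subsampled transforms [14]–[16].

Our main result allows any $J$ and any $M\ge1$. It says that a fixed signal, with arbitrary support and signs, is recovered as soon as

$$M\Lambda\ \ge\ (1+\epsilon)\,s\,\max\{2\log(n/s),\ 4\log s\}. \tag{4}$$

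When $\Lambda=J$, both constants are sharp. For $s\le n^\beta$ with $\beta<1/3$, the first term is necessary for *every* basis and signal, so repeating the block costs nothing to leading order. Between $n^{1/3}$ and $n^{1/2}$, the second term is necessary for *some* bases and signals, so the dense threshold is no longer universal.

The proof follows the plan of [7], which combines an inexact dual certificate [17] with an isometry bound near a fixed support. With no independent rows available, we build the certificate from Hermite polynomials. Our use of creation and annihilation operators is related to the Fock space methods of [18], and our trace argument to [19]. The converse uses a soft-thresholded witness, as in [3], [4], followed by a correction of quotient type [20].

## II. Main result

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. Logarithms are natural, and $C$ denotes absolute constants. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, where the $o(1)$ depends only on $n$ and on the fixed parameters $\epsilon$ and $\beta$. We need two established facts.

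**Lemma II.1.** [21, Ch. 2] *The variable $\zeta=\langle b,g\rangle+g^TQg-\operatorname{tr}Q$ has variance $v=|b|^2+\|Q\|_F^2+\operatorname{tr}(Q^2)$, and*

$$P(|\zeta|>t)\le2\exp\Big(-\frac{t^2}{2v+4\|Q\|t}\Big).$$

This is the sub-gamma tail bound, applied after diagonalizing $(Q+Q^T)/2$.

**Theorem II.1.** [6] *Let $\mathcal A=-\mathcal A$ be a bounded set of matrices. Put $d=\sup_{A\in\mathcal A}\|A\|_F$, and let $\gamma$ be Talagrand's $\gamma_2$ functional of $\mathcal A$ in the operator norm. Then*

$$\mathbf E\sup_{A\in\mathcal A}\big||Ag|^2-\|A\|_F^2\big|\le C\gamma(d+\gamma),\qquad \mathbf E\sup_{A\in\mathcal A}|Ag|\le C(d+\gamma).$$

It is convenient to work with a larger class of matrices than (2). Let $A_1,\dots,A_n$ be $m\times D$ matrices, orthonormal in the Frobenius inner product, and set

$$\Psi=[A_1g\ \cdots\ A_ng],\qquad \kappa=\max_j\|A_j\|^2. \tag{5}$$

Every centered, jointly Gaussian matrix with $\mathbf E\Psi^T\Psi=\mathrm{Id}$ has this form. We call $\Psi$ *white* if each column has covariance $A_jA_j^T=\mathrm{Id}/m$, in which case $\kappa=1/m$. For the matrix (2), after reordering the rows,

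$$A_j=M^{-1/2}\,\mathrm{Id}_M\otimes U_j,\qquad \kappa=1/(M\Lambda).$$

This $\Psi$ is white exactly when $\Lambda=J$.

Write $A_z=\sum_jz_jA_j$, so that $\Psi z=A_zg$ and $\|A_z\|_F=|z|$. Bessel's inequality gives, for any matrices $L$ and $K$ of compatible sizes,

$$\sum_j\|L^TA_jK\|_F^2\le\|L\|_F^2\|K\|_F^2. \tag{6}$$

Fix $\alpha$ with support $I$ of size $s\ge1$ and sign vector $\sigma$, and put

$$r=1/(s\kappa),\qquad B=A_\sigma.$$

Then $\|B\|_F^2=s$ and $\|B\|^2\le s^2\kappa=s/r$. In particular, $|\Psi\sigma|^2$ has mean $s$ and variance at most $2s^2/r$.

We can now state the main results.

**Theorem II.2.** *Fix $\epsilon\in(0,1]$. Let $\Psi$ be as in (5) with $m\le n$, and suppose that*

$$r\ge(1+\epsilon)\max\{2\log(n/s),\,4\log s\}. \tag{7}$$

*Then (1) succeeds w.h.p. Moreover, w.h.p. the following holds for all $\eta\ge0$ and all $y$ with $|y-\Psi\alpha|\le\eta$: every minimizer $\widehat\alpha$ of $\|z\|_1$ subject to $|\Psi z-y|\le\eta$ satisfies $|\widehat\alpha-\alpha|\le C_\epsilon\,\eta\log^4n$.*

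**Theorem II.3.** *Fix $\epsilon\in(0,1]$ and $\beta<1/3$. Let $\Psi$ be white, and suppose that $s\le n^\beta$ and $m\le(2-\epsilon)s\log(n/s)$. Then w.h.p. $\alpha$ is not a solution of (1).*

For the matrix (2) with $M\le N$, condition (7) is (4). Since $4\log s\le2\log(n/s)$ exactly when $s\le n^{1/3}$, the two theorems give the following.

**Corollary II.1.** *Let $\Phi$ be as in (2) with $M\le N$, let $\Lambda=J$, and let $s\le n^\beta$ for a fixed $\beta<1/3$. For each fixed signal with $s$ nonzero coefficients, (1) succeeds w.h.p. if $MJ\ge(2+\epsilon)s\log(n/s)$, and fails w.h.p. if $MJ\le(2-\epsilon)s\log(n/s)$.*

The proofs rest on five lemmas, which are proved in the appendix. For an $\mathbb R^n$-valued function $w$ of $g$, define

$$\mathcal Dw=\sum_jA_j\nabla w_j,\qquad \mathcal Cw=\Psi w-\mathcal Dw.$$

The functions we use are Lipschitz, or smooth with polynomially bounded derivatives.

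**Lemma II.2.** *For arbitrary matrices $A_j$, orthonormal or not,*

$$\mathbf E|\mathcal Cw|^2=\mathbf E\|A_w\|_F^2+\mathbf E\sum_{i,j}\langle A_i\nabla w_j,A_j\nabla w_i\rangle. \tag{8}$$

*In the setting (5), if $w$ is supported on $I$, then $|\mathcal Dw|^2$ and the absolute value of the double sum are both at most $\|\nabla w\|_F^2/r$.*

In the next four lemmas we assume $m\le n$ and equality in (7). Then $\frac43\log n\le r\le8\log n$.

**Lemma II.3.** *W.h.p., the columns indexed by $I$ satisfy $\Psi_I^T\Psi_I\succeq\mathrm{Id}/20$.*

**Lemma II.4.** *Let $R=\sqrt s/\log^4n$. W.h.p., every $z\in\mathbb R^n$ satisfies $|z|\le5|\Psi z|+\|z_{I^c}\|_1/R$.*

**Lemma II.5.** *Let $w$ be a polynomial in $g$ of degree at most $d$, supported on $I$. Put $\mathcal Nw=\Psi^T\mathcal Cw-w$, a polynomial of degree at most $d+2$. Then*

$$\mathbf E|\mathcal Cw|^2\le C_d\,\mathbf E|w|^2,\qquad \mathbf E|(\mathcal Nw)_I|^2\le\frac{C_d}{r}\,\mathbf E|w|^2,\qquad \mathbf E\|\mathcal Nw\|_\infty\le C_d\sqrt{\kappa\log n\ \mathbf E|w|^2}.$$

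**Lemma II.6.** *For $j\notin I$ let $\xi_j=\langle A_jg,Bg\rangle$, and let $\theta^2=(1+\epsilon/2)/(1+\epsilon)$. There is $c=c(\epsilon)>0$ such that w.h.p.*

$$\sum_{j\notin I}\xi_j^2\,\mathbf 1\{|\xi_j|>\theta\}\le s\,n^{-c}.$$

*Proof of Theorem II.2:*

The lemmas use $\kappa$ only as an upper bound for $\|A_j\|^2$. By increasing $\kappa$, we may therefore assume equality in (7). We first construct an approximate dual certificate and then show that it controls the error.

Define

$$w^0=\sigma,\qquad w^{l+1}=-(\mathcal Nw^l)_I,\qquad h=\mathcal C(w^0+\dots+w^9).$$

Lemma II.5 gives $\mathbf E|w^l|^2\le Cs\,r^{-l}$ for $l\le10$. We have $\Psi^Th=\sum_{l\le9}(w^l+\mathcal Nw^l)$. This sum telescopes on $I$, and $\mathcal Cw^0=Bg$, so

$$(\Psi^Th)_I=\sigma-w^{10},\qquad (\Psi^Th)_j=\xi_j+\sum_{l=1}^9(\mathcal Nw^l)_j\quad(j\notin I).$$

By Lemma II.5, the last sum has expected $\ell_\infty$ norm at most $C\sqrt{\log n}/r=o(1)$. Also $\mathbf E|h-\Psi\sigma|^2\le Cs/r$, so $|h|\le2\sqrt s$ w.h.p.

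Let $q$ equal $-w^{10}$ on $I$ and $\xi_j\mathbf 1\{|\xi_j|>\theta\}$ off $I$. By Markov's inequality and Lemma II.6, w.h.p.

$$\Psi^Th=\sigma+p+q,\qquad p_I=0,\qquad \|p\|_\infty\le\theta_1:=\tfrac{1+\theta}2<1,\qquad |q|=o(R).$$

Now let $z=\widehat\alpha-\alpha$. Feasibility gives $|\Psi z|\le2\eta$, and minimality gives $\|z_{I^c}\|_1\le-\langle\sigma,z\rangle$. Hence

$$\|z_{I^c}\|_1\le-\langle h,\Psi z\rangle+\langle p,z\rangle+\langle q,z\rangle\le4\sqrt s\,\eta+\theta_1\|z_{I^c}\|_1+o(R)|z|.$$

Inserting this into Lemma II.4 yields $|z|\le C_\epsilon\eta\log^4n+o(1)|z|$. This proves the error bound, and the case $\eta=0$ gives exact recovery. ■

For the converse we use a deterministic criterion. Suppose that $\Psi\Psi^T\succeq(n/2m)\mathrm{Id}$. Put $y=\Psi\sigma$ and $e=y/|y|$. If some $x\in\mathbb R^n$ satisfies

$$\Psi x=ae+\rho,\qquad |y|\big(\|x\|_1+\sqrt{2m}\,|\rho|\big)<sa, \tag{9}$$

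then $\alpha$ is not a solution of (1). Indeed, the least-norm solution of $\Psi x'=\rho$ has $\|x'\|_1\le\sqrt n|x'|\le\sqrt{2m}|\rho|$. Thus $v=|y|(x-x')/a$ satisfies $\Psi v=\Psi\sigma$ and $\|v\|_1<s$. For small $t>0$, the feasible point $\alpha+t(v-\sigma)$ has smaller $\ell_1$ norm than $\alpha$.

When $|y|^2=(1+o(1))s$, condition (9) holds for a nonzero $x$ provided that

$$\langle\Psi x,e\rangle\ge(1-o(1))\frac{T\|x\|_1}{\sqrt m},\qquad \operatorname{dist}(\Psi x,\mathbb Re)=o\Big(\frac{\|x\|_1}{\sqrt m}\Big), \tag{10}$$

where $T^2s/m$ stays above a constant larger than one.

*Proof of Theorem II.3:*

Stacking rescaled independent copies of $\Psi$ preserves whiteness and shrinks the null space. We may therefore assume that $m$ is at least half of its upper bound. Then $r=m/s$ has order $\log n$, and $|y|^2=(1+o(1))s$ w.h.p.

The $(a,b)$ entry of $\Psi\Psi^T$ is a quadratic form in $g$ with variance at most $2\sum_{j,l}(A_jA_l^T)_{aa}(A_jA_l^T)_{bb}$. Summing over $a,b$ gives

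$$\mathbf E\|\Psi\Psi^T-(n/m)\mathrm{Id}\|_F^2\le2\sum_{j,l}\langle A_j,A_l\rangle^2=2n=o(n^2/m^2).$$

So the hypothesis of the criterion holds w.h.p., and it remains to establish (10).

Set $T^2=(2-\epsilon/2)\log(n/s)$ and $p=P(\mathcal N(0,1)>T)=(s/n)^{1-\epsilon/4}n^{o(1)}$. For some $c=c(\epsilon,\beta)>0$ and all large $n$,

$$2m^3\le n^{1-c},\qquad np\ge mn^c,\qquad mp\le1.$$

*Step 1: the witness.* Let $P$ project onto the row space of $B$, which has dimension at most $m$. By (6), $\sum_j\|A_jP\|_F^2\le m^2$. Hence the set

$$S=\{j:\|A_jP\|_F^2\le n^{-c}/m\}$$

has at least $n/2$ elements. By Gaussian concentration, $\max_{j\in S}|A_jPg|=o(m^{-1/2})$ w.h.p.

Condition on $Pg$, which determines $y$ and $e$. For $j\in S$ put $\bar A_j=A_j(\mathrm{Id}-P)$, so that $\|m\bar A_j\bar A_j^T-\mathrm{Id}\|\le n^{-c}$. Define

$$u_j=\frac{\bar A_j^Te}{|\bar A_j^Te|},\qquad \zeta_j=\langle u_j,g\rangle,\qquad x_j=(\zeta_j-T)_+,$$

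and let $x$ vanish off $S$. Each $\zeta_j$ is standard normal. Orthonormality of the $A_j$ gives $|\sum_ja_ju_j|^2\le2m|a|^2$ for all $a$. The Gaussian Poincaré inequality therefore yields $\operatorname{Var}\|x\|_1\le2mnp$. Since $\mathbf E\|x\|_1=n^{1+o(1)}p$ and $np\ge mn^c$, w.h.p.

$$\|x\|_1=n^{1+o(1)}p. \tag{11}$$

Because $|\bar A_j^Te|=(1-o(1))m^{-1/2}$ and $x_j\zeta_j\ge Tx_j$, the first condition in (10) holds.

*Step 2: the direction of $\Psi x$.* Form $\mathcal C$ and $\mathcal D$ with the matrices $\bar A_j$. Then

$$\Psi x=\sum_jx_jA_jPg+\mathcal Dx+\mathcal Cx.$$

The first term has norm $o(\|x\|_1/\sqrt m)$. The second equals $\sum_j\mathbf 1\{\zeta_j>T\}\bar A_ju_j$. Each vector $\bar A_ju_j$ lies within $2n^{-c}m^{-1/2}$ of $\mathbb Re$, and the expected number of terms is at most $np$. By Markov's inequality and (11), $\operatorname{dist}(\mathcal Dx,\mathbb Re)=o(\|x\|_1/\sqrt m)$ w.h.p.

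For the third term, (8) gives

$$\mathbf E|\mathcal Cx|^2\le2np+\sum_{j,l\in S}K_{jl}\,P(\zeta_j>T,\ \zeta_l>T),\qquad K_{jl}=|\langle\bar A_ju_l,\bar A_lu_j\rangle|.$$

Here $K_{jl}\le1/m$, and (6) gives $\sum_{j,l}K_{jl}\le\sum_{j,l}|\bar A_lu_j|^2\le nm$.

For each $j$ we have $\sum_l\langle u_j,u_l\rangle^2\le2m$, so at most $2m\log^2n$ indices $l$ satisfy $|\langle u_j,u_l\rangle|>1/\log n$. These pairs contribute at most $2np\log^2n$. For every other pair, the joint probability is at most

$$P(\zeta_j+\zeta_l>2T)\le Ce^{-T^2}=p^2n^{o(1)}.$$

Since $mp\le1$, it follows that $\mathbf E|\mathcal Cx|^2\le n^{1+o(1)}p$. Thus w.h.p. $|\mathcal Cx|\le n^{c/4}\sqrt{np}$, which is $o(\|x\|_1/\sqrt m)$ by (11). This proves the second condition in (10). ■

The two terms in (7) have a simple interpretation. The certificate tolerates $\xi_j$ crossing the level one at slightly fewer than $s$ indices. By Lemma II.1, with $Q=A_j^TB$,

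$$\operatorname{Var}\xi_j=\|Q\|_F^2+\operatorname{tr}(Q^2).$$

The first summand is at most $1/r$, as for a dense matrix. Requiring $ne^{-r/2}\ll s$ produces the term $2\log(n/s)$.

The second summand comes from reusing random variables, and it can double the variance. However, orthonormality allows it to matter for only about $s^2$ indices. Requiring $s^2e^{-r/4}\ll s$ produces the term $4\log s$. The next section shows that this second effect does occur.

## III. Examples

We first consider random convolution. Let $\Psi z$ consist of any $m$ prescribed entries of the circular convolution $g*z/\sqrt m$, where $g\in\mathbb R^n$. Each $A_j$ is then $m^{-1/2}$ times a row restriction of a cyclic shift. These matrices are orthonormal and $\Psi$ is white. So for $s\le n^\beta$ with $\beta<1/3$, every set of sample locations and every fixed signal has the threshold $2s\log(n/s)$. For larger $s$, $(4+\epsilon)s\log s$ samples suffice once $s\ge n^{1/3}$.

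We next show that the second term in (4) cannot be lowered.

**Theorem III.1.** *Fix $\beta\in[1/3,1/2]$ and $\epsilon\in(0,1]$. There is a sequence of bases with $\Lambda=J$, and of signals with $s=n^{\beta+o(1)}$, for which the following holds. With $M=1$, the matrix (2) has $m=(4-\epsilon-o(1))s\log s$ rows, and (1) fails with probability tending to one.*

For $\beta>1/3$ and small $\epsilon$, Lemma I.1 shows that a dense matrix of the same size succeeds.

*Proof of Theorem III.1:*

Let $r\to\infty$ through powers of two, and choose

$$k=\Big\lceil\frac r{(4-\epsilon)\log4}\Big\rceil,\qquad s=4^k,\qquad J=rs=2^L,\qquad N=J\lceil s^{1/\beta-2}\rceil.$$

Then $n=s^{1/\beta+o(1)}$ and $r=(4-\epsilon-o(1))\log s\le(4-\epsilon)\log s$.

*Step 1: the basis and the signal.* Index the coordinates of $\mathbb R^J$ by $a\in\mathbb F_2^L$. For $h,f\in\mathbb F_2^L$ define $W_{h,f}e_a=(-1)^{f\cdot a}e_{a+h}$. These orthogonal matrices are pairwise orthogonal in the Frobenius inner product. The matrix $W_{h,f}$ is symmetric when $h\cdot f=0$, and

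$$W_{h,f}W_{h',f'}=(-1)^{f\cdot h'+f'\cdot h}\,W_{h',f'}W_{h,f}. \tag{12}$$

Let $q(a)=a_1a_2+\dots+a_{2k-1}a_{2k}$, and let $\Delta$ be diagonal with entries $(-1)^{q(a)}$. The matrices $W_{h,f}/\sqrt J$ with $h\ne0$, together with the matrices $\Delta W_{0,f}/\sqrt J$, form an orthonormal basis of $\mathbb R^{J\times J}$. Placing a copy in each successive group of $J$ columns gives a basis of $\mathbb R^{J\times N}$ with $\Lambda=J$.

We work in the first group, and write $g\in\mathbb R^J$ for the corresponding part of $\widetilde\Phi$. Support the signal on the matrices $\Delta W_{0,f}/\sqrt J$ with $f\in\mathbb F_2^{2k}\times\{0\}$, and give it the signs $(-1)^{q(f)}$. Multiplying $k$ copies of the identity

$$1+(-1)^{a_1}+(-1)^{a_2}-(-1)^{a_1+a_2}=2(-1)^{a_1a_2}$$

gives $\sum_f(-1)^{q(f)}W_{0,f}=\sqrt s\,\Delta$. Therefore $y=\Psi\sigma=\sqrt{s/J}\,g$. Also $\Psi\Psi^T=|\widetilde\Phi|^2\,\mathrm{Id}\succeq(n/2m)\mathrm{Id}$ w.h.p. It suffices to verify (10) with $T^2=(4-\epsilon/2)\log s$.

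*Step 2: the witness.* Let $S$ index the $J(J-1)/2$ symmetric matrices $A_j=W_{h,f}/\sqrt J$ with $h\neq0$. For $j\in S$ put

$$\zeta_j=g^TA_jg,\qquad x_j=(\zeta_j-T)_+,\qquad b_j=\mathbf 1\{\zeta_j>T\}.$$

Pairing the coordinates $a$ and $a+h$ shows that $\zeta_j$ is distributed as $2\langle u,v\rangle/\sqrt J$, for independent standard Gaussian vectors $u,v\in\mathbb R^{J/2}$. Given $u$, this is normal. Its variance is $2+o(1)$ outside an event of probability $e^{-\sqrt J}$. Hence $\mathbf E\|x\|_1$, $\mathbf E|x|^2$ and $\mathbf E[|g|^2\|b\|_1]/J$ all equal $\mu s^{o(1)}$, where $\mu=Js^{\epsilon/8}$.

The gradient of $\|x\|_1$ is $2A_bg$, and $|A_bg|^2\le\|b\|_1|g|^2$. By the Poincaré inequality, $\operatorname{Var}\|x\|_1\le J\mu s^{o(1)}$. So $\|x\|_1=\mu s^{o(1)}$ w.h.p. Moreover,

$$\langle\Psi x,e\rangle=\sum_jx_j\zeta_j/|g|\ge T\|x\|_1/|g|,$$

which gives the first condition in (10).

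*Step 3: the direction of $\Psi x$.* Since $A_j^2=\mathrm{Id}/J$, the vector $\mathcal Dx=(2/J)\|b\|_1\,g$ is parallel to $y$. The double sum in (8) equals

$$\frac{4|g|^2}{J^2}\sum_{j,l\in S}H_{jl}b_jb_l,$$

where $H_{jl}$ is the sign in (12). The matrix $H$ is a submatrix of a Hadamard matrix of order $J^2$, so $\|H\|\le J$. Thus $\mathbf E|\mathcal Cx|^2\le\mu s^{o(1)}$. W.h.p., $|\mathcal Cx|\le s^{\epsilon/32}\sqrt\mu=o(\|x\|_1/\sqrt J)$, which is the second condition in (10). ■

## IV. Conclusion

For a fixed sparse signal, one repeated Gaussian block suffices for $\ell_1$ recovery under condition (4). In fully diverse bases, meaning $\Lambda=J$, the threshold is that of a dense matrix for every signal with $s\le n^\beta$, $\beta<1/3$. For sparsity exponents between $1/3$ and $1/2$, the worst-case threshold over such bases and signals is $4s\log s$, which is strictly larger.

We have not shown that (4) is sharp for $s>\sqrt n$, or for an individual basis with $\Lambda<J$. The results are asymptotic, concern one signal at a time, and use Gaussianity throughout. Extending them to random-sign blocks remains open.

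## V. Appendix

For a vector field $u$, let $\delta(u)=\langle g,u\rangle-\operatorname{div}u$. We use three standard consequences of Gaussian integration by parts [22]:

$$\mathbf E[f\,\delta(u)]=\mathbf E\langle\nabla f,u\rangle,\qquad \partial_l\delta(u)=u_l+\delta(\partial_lu),\qquad \mathbf E\,\delta(u)^2=\mathbf E|u|^2+\mathbf E\operatorname{tr}\big((\nabla u)^2\big).$$

*Proof of Lemma II.2:*

Coordinate $a$ of $\mathcal Cw$ is $\delta(A_w^Te_a)$. The Jacobian of $A_w^Te_a$ is $\sum_j(A_j^Te_a)(\nabla w_j)^T$. Summing the third identity over $a$ gives (8).

If $w$ is supported on $I$, then $|\mathcal Dw|^2\le s\kappa\|\nabla w\|_F^2$ by Cauchy–Schwarz. The double sum is at most $\sum_{i,j\in I}|A_i\nabla w_j|^2\le s\kappa\|\nabla w\|_F^2$ in absolute value. ■

*Proof of Lemma II.3:*

Let $G=\Psi_I^T\Psi_I$. For $0\le t\le r$ define

$$Z(t)=\mathbf E\operatorname{tr}e^{-tG},\qquad 1-u(t)=-\frac{Z'(t)}{Z(t)}=\frac{\mathbf E\operatorname{tr}(Ge^{-tG})}{Z(t)}.$$

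Each entry of $G$ is a quadratic form in $g$, and $\mathbf EG=\mathrm{Id}$. Hence $G-\mathrm{Id}=\frac12\delta(\nabla G)$ entrywise. Integrating by parts and computing in an eigenbasis of $G$, with eigenvalues $\lambda_a$, gives

$$uZ=\frac12\,\mathbf E\sum_{k,a,b}(\partial_kG)_{ab}^2\left|\frac{e^{-t\lambda_a}-e^{-t\lambda_b}}{\lambda_a-\lambda_b}\right|,$$

where the quotient is a derivative if $\lambda_a=\lambda_b$. In particular, $0\le u\le1$.

Put $W=e^{-tG/2}$. The same divided-difference formula applies to $\partial_kW$. Together with the inequality $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$, it gives

$$\mathbf E\sum_k\|\partial_kW\|_F^2\le\frac t2\,uZ.$$

Set $b=t/r$ and $\nu=bu/2\le1/2$. Apply Lemma II.2 to the columns of $W$ and sum. This gives $\mathbf E\|\mathcal CW\|_F^2\ge(1-\nu)Z$ and $\mathbf E\|\mathcal DW\|_F^2\le\nu Z$. Since $\mathbf E\|\Psi_IW\|_F^2=(1-u)Z$, the triangle inequality implies

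$$\sqrt{1-u}\ge\sqrt{1-\nu}-\sqrt\nu\ge0.$$

Squaring gives $u^2\le4\nu(1-\nu)=2bu-b^2u^2$, that is, $u\le2b/(1+b^2)$. Integrating from $b=0$ to $b=1$, we find $Z(r)\le s\,e^{-(1-\log2)r}$. Finally $s\le e^{r/4}$, so

$$P\big(\lambda_{\min}(G)\le1/20\big)\le e^{r/20}Z(r)\le e^{-0.006r}.\qquad■$$

*Proof of Lemma II.4:*

For $t>0$ let $\mathcal A_t=\{A_z:|z|\le1,\ \|z\|_1\le t\}$. As in [5], [6], we bound its covering numbers $N(u)$ in the operator norm.

That norm has type 2 constant at most $C\sqrt{\log2m}$ [23]. Maurey's empirical method therefore gives $\log N(u)\le Ct^2\kappa u^{-2}\log^2n$ for $u\le t\sqrt\kappa$. A volume argument gives $\log N(u)\le n\log(1+2t\sqrt\kappa/u)$. Splitting Dudley's integral at $u=t\sqrt{\kappa/n}$, we obtain

$$\gamma_2(\mathcal A_t)\le Ct\sqrt\kappa\log^2n.$$

Taking $t=\sqrt s$ in Theorem II.1 shows that $\mathbf E\|\Psi_I\|\le C\log^{3/2}n$.

Let $K$ consist of the vectors $z$ supported off $I$ with $|z|\le1$ and $\|z\|_1\le R$. The corresponding matrices have $\gamma_2$ functional at most $\gamma=C\log^{-5/2}n$. By Theorem II.1, w.h.p.

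$$\sup_{z\in K}\big||\Psi z|^2-|z|^2\big|=o(1). \tag{13}$$

We next bound the interaction with $I$. Let $g'$ be an independent copy of $g$. Every traceless matrix $Q$ satisfies $g^TQg=\mathbf E[(g+g')^TQ(g-g')\mid g]$, and $(g\pm g')/\sqrt2$ are independent standard Gaussian vectors. The matrices $A_i^TA_z$ are traceless for $i\in I$ and $z\in K$. So Jensen's inequality, followed by Theorem II.1 for $g'$, gives

$$\mathbf E\sup_{z\in K}|\Psi_I^T\Psi z|\le2\,\mathbf E\sup_{z\in K}|\Psi_I^TA_zg'|\le C\,\mathbf E\sup_{z\in K}\|\Psi_I^TA_z\|_F+C\gamma\,\mathbf E\|\Psi_I\|.$$

Write $\|\Psi_I^TA_z\|_F=|T_zg|$, where $T_z$ stacks the matrices $A_z^TA_i$ for $i\in I$. The map $z\mapsto T_z$ is linear, with $\|T_z\|_F\le|z|/\sqrt r$ and $\|T_z\|\le\|A_z\|/\sqrt r$. Another application of Theorem II.1 bounds the first term by $C/\sqrt r$. The second term is $O(1/\log n)$.

Combine this with (13) and Lemma II.3. W.h.p., every unit vector $z$ with $\|z_{I^c}\|_1\le R$ satisfies

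$$|\Psi z|^2\ge|z_I|^2/20+|z_{I^c}|^2-o(1)\ge1/25.$$

The claim follows by homogeneity. ■

*Proof of Lemma II.5:*

By decomposing $w$ into orthogonal Hermite components, we may assume that it lies in the chaos of order $d$. Then $\mathbf E\|\nabla w\|_F^2=d\,\mathbf E|w|^2$, and the first bound follows from Lemma II.2.

We have $(\Psi^T\mathcal Cw)_j=\delta(A_j^T\mathcal Cw)+\operatorname{div}(A_j^T\mathcal Cw)$. The formula for $\partial_l\delta$ gives

$$\operatorname{div}(A_j^T\mathcal Cw)=\langle A_j,A_w\rangle+\delta\Big(\sum_{i\in I}A_i^TA_j\nabla w_i\Big).$$

Since $\langle A_j,A_w\rangle=w_j$, we obtain

$$(\mathcal Nw)_j=\delta(u_j)+\delta(v_j),\qquad u_j=A_j^T\mathcal Cw,\qquad v_j=\sum_{i\in I}A_i^TA_j\nabla w_i.$$

These fields lie in the chaoses of orders $d+1$ and $d-1$, with $v_j=0$ if $d=0$. They satisfy the pointwise bounds

$$\max_j|u_j|\le\sqrt\kappa\,|\mathcal Cw|,\qquad \max_j|v_j|\le\sqrt{\kappa/r}\,\|\nabla w\|_F. \tag{14}$$

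Let $u$ be a field in the chaos of order $k$, and put $g_\pm=(g'\pm g)/\sqrt2$. Integration by parts in $g'$ and Mehler's formula give

$$\delta(u)=-2^{(k+1)/2}\,\mathbf E\big[\langle g_-,u(g_+)\rangle\,\big|\,g\big].$$

The vectors $g_-$ and $g_+$ are independent and standard. Jensen's inequality therefore gives, for any $n$ such fields,

$$\mathbf E\,\delta(u_j)^2\le2^{k+1}\mathbf E|u_j|^2,\qquad \mathbf E\max_j|\delta(u_j)|\le2^{(k+1)/2}\sqrt{2\log2n}\ \mathbf E\max_j|u_j|.$$

Apply these bounds to both families in (14), and use $s\kappa=1/r$. This proves the remaining two claims. ■

*Proof of Lemma II.6:*

For $j\notin I$, the matrix $A_j^TB$ is traceless. Its squared Frobenius norm and its operator norm are both at most $1/r$. Lemma II.1 gives

$$P(|\xi_j|>t)\le2\exp\big(-rt^2/(4+4t)\big). \tag{15}$$

Thus $\max_j|\xi_j|\le5$ w.h.p. It suffices to show that w.h.p. at most $s\,e^{-c'r}$ indices have $|\xi_j|>\theta$, for some $c'=c'(\epsilon)>0$.

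Let $P$ project onto the right singular vectors of $B$ with singular values above $\sqrt s/r$. Its rank is at most $r^2$. Put $P^\perp=\mathrm{Id}-P$ and $B_0=BP^\perp$, and split $\xi_j=\xi_j'+\xi_j''$, where

$$\xi_j'=\langle A_jPg,Bg\rangle,\qquad \xi_j''=\langle A_jP^\perp g,BPg\rangle+g^TQ_jg,\qquad Q_j=P^\perp A_j^TB_0.$$

*The term $\xi_j'$.* By (6), the set $E_1=\{j:\|B^TA_jP\|_F>r^{-2}\}$ has at most $sr^6$ elements. Since $\theta\ge1/2$, (15) shows that the expected number of $j\in E_1\setminus I$ with $|\xi_j|>\theta$ is at most $2sr^6e^{-r/24}$.

For $j\notin E_1\cup I$, the rank bound on $P$ gives $|\mathbf E\xi_j'|\le1/r$. Consequently $|\operatorname{tr}Q_j|=|\mathbf E\xi_j'|\le1/r$ as well. By Lemma II.1,

$$P\big(|\xi_j'-\mathbf E\xi_j'|>r^{-1/2}\big)\le2e^{-r^{3/2}/8}.$$

Since $n\le e^r$, these $\xi_j'$ are uniformly $o(1)$ w.h.p.

*The term $\xi_j''$.* The variance of $|BPg|^2$ is at most $2s^2/r$. So w.h.p.

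$$|BPg|^2\le\|BP\|_F^2+s\,r^{-1/4}.$$

Condition on such a value of $Pg$. Then $\xi_j''-\operatorname{tr}Q_j$ has the form in Lemma II.1, with $\|Q_j\|\le r^{-3/2}$ and

$$|b|^2+\|Q_j\|_F^2\le\kappa\big(|BPg|^2+\|B_0\|_F^2\big)\le(1+o(1))/r.$$

Its variance is therefore at most $(1+o(1))/r+\operatorname{tr}(Q_j^2)$, and in all cases at most $(2+o(1))/r$.

Now $\operatorname{tr}(Q_j^2)=\langle A_j,\mathcal TA_j\rangle$ for the linear map $\mathcal T(A)=B_0A^TB_0$. The Hilbert–Schmidt norm of $\mathcal T$ is $\|B_0\|_F^2\le s$. Since the $A_j$ are orthonormal,

$$\sum_j\big(\operatorname{tr}(Q_j^2)\big)^2\le s^2.$$

Hence $\operatorname{tr}(Q_j^2)>r^{-2}$ for at most $s^2r^4$ indices. By Lemma II.1, the conditional expected number of $j\notin E_1\cup I$ with $|\xi_j''|>\theta-o(1)$ is at most

$$2n\,e^{-(\theta^2-o(1))r/2}+2s^2r^4\,e^{-(\theta^2-o(1))r/4}.$$

Condition (7) gives $n/s\le e^{r/(2+2\epsilon)}$ and $s\le e^{r/(4+4\epsilon)}$. By the choice of $\theta$, the last display is at most $s\,e^{-\epsilon r/20}$ for large $n$. Markov's inequality completes the proof. ■
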